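\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\gC}{\hat g^i_{CTDE}}
\newcommand{\gD}{\hat g^i_{DCCDA}}
\newcommand{\gN}{\hat g^i_{DCCDA\text{-}noise}}

\title{A Short Proof of the Variance Comparison between Communicating and Centralized Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cooperative multi-agent reinforcement learning, critics may exchange messages during training while the actors stay decentralized. Zhu, Dastani and Wang proved that the resulting policy gradient has at least the variance of the gradient with a centralized critic, under both idealistic and noisy communication. In this paper, we give a short proof of both cases by computing the communicating critic outright. Under idealistic communication it equals the centralized critic, so the two sample gradients coincide. Under noisy communication it equals the centralized critic plus one term with an independent mean-zero factor. The proof keeps the original hypotheses, needs no auxiliary lemma, and gives the exact difference in variance in both cases.
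\end{abstract}

\section{Introduction}

Agents that act on private observations are often trained with critics that see more than the actors do. Under Centralized Training and Decentralized Execution (CTDE), a critic sees all histories and actions. Under Decentralized Communicating Critics and Decentralized Actors (DCCDA), each critic sees its own agent's history and action, together with messages from the other agents. The main result of Zhu, Dastani and Wang \cite{Zhu} is that $\Var(DCCDA)\ge\Var(CTDE)$. Their Theorem 1 treats perfectly decodable messages, and their Theorem 2 treats messages whose noise perturbs the rewards.

Their proof first shows that the communicating critic equals the centralized critic \emph{on average}. In the idealistic setting, this takes a term-by-term comparison of two Bellman equations and the uniqueness of a fixed point. In the noisy setting, it takes a case analysis of surrogate rewards and a backward induction over time. Each setting then needs a variance calculation that ends with Jensen's inequality.

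In this work, we compare the critics \emph{sample by sample}. The starting point is that no actor reads a message, so the randomness used in communication is independent of the trajectory. A decodable message then tells the critic the sender's history and action, and nothing more about the return. The two critics are equal, and no variance is left to compute. In the noisy setting, one formula writes the surrogate reward as the true reward plus a mean-zero error. Only the error of the current step survives in the critic, and expanding a square finishes the proof. The complete proofs are Appendices \ref{app:one} and \ref{app:two}. They rely on no result of \cite{Zhu} and on no other part of the appendix.

\section{Related Works}

\paragraph{Learning with Communicating Critics.}
MAAC \cite{Iqbal} and GAAC \cite{Liu} pass encoded information between individual critics. The DCCDA model of these methods, its two communication settings, and the two inequalities proved here are due to Zhu et al.\ \cite{Zhu}. We know of no other published proof of these inequalities. The surrogate rewards of the noisy setting come from Wang et al.\ \cite{Wang}, who adapt a construction of Natarajan et al.\ \cite{Natarajan}. Wang et al.\ show that a surrogate reward is unbiased and has at least the variance of the true reward.

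\paragraph{Variance in Policy Gradients.}
Lyu et al.\ \cite{Lyu} prove that $\Var(CTDE)$ is at least the variance with non-communicating local critics, and the proof in \cite{Zhu} is modelled on theirs. Baisero and Amato \cite{Baisero} and Ebi et al.\ \cite{Ebi} show that a critic with privileged input averages to the history-based critic. Such an identity, combined with the Rao--Blackwell inequality \cite{Blackwell}, is the standard short route to comparisons of this kind (see Proposition \ref{prop}). Our proof of Theorem \ref{thm:ideal} needs neither the averaging nor the inequality. The closest idea is in Ebi et al., who regard a signal as uninformative when it is independent of the return given the history and action. We observe that DCCDA messages have this property by construction, relative to the joint history and action.

It is also well known that mean-zero errors add variance to policy gradients: see Mesnard et al.\ \cite{Mesnard} for advantage estimates and Timor et al.\ \cite{Timor} for additive reward noise. Our contribution in the noisy setting is the closed form of the critic, which replaces the induction in \cite{Zhu}. Optimal baselines go back to \cite{Weaver,Greensmith}, and a multi-agent version appears in \cite{Kuba}.

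\section{Preliminaries}

\subsection{Multi-Agent Reinforcement Learning}

We work in a Dec-POMDP \cite{Oliehoek} with finite action sets. At each step, every agent $j$ independently draws an action $a_j\sim\pi_j(\cdot|h_j,\theta_j)$, where $h_j$ is its history of observations and actions. The state $s_k$ and joint action $\ba_k$ at step $k$ determine a shared, bounded reward $r_k=\mathcal R(s_k,\ba_k)$ and the law of the next state and observations. The \emph{trajectory} $\tau$ is the sequence of all states, observations and actions. The return from step $t$ is
\[
G=\sum_{k=t}^{T}\gamma^{k-t}r_k ,\qquad\text{where } T<\infty \text{ or } \gamma<1 .
\]
The step $t$ at which a gradient is sampled may be fixed, or drawn independently of everything else, for example with weights proportional to $\gamma^t$. A history reveals $t$ through its length, so conditioning on a history also fixes $t$. Histories, actions and messages without a time index refer to step $t$. Equalities between random variables hold almost surely.

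\subsection{Policy Gradients under Different Settings}
\label{sec:pg}

Fix an agent $i$. Let $\psi=\nabla_{\theta_i}\log\pi_i(a_i|h_i,\theta_i)$ and $S=\|\psi\|^2$, with $\E[S]<\infty$ so that variances are finite. As in \cite{Zhu}, critics are exact on-policy values, and the variance of a random vector is $\Var(Z)=\E\|Z\|^2-\|\E Z\|^2$.

\paragraph{Policy gradients under CTDE.}
The critic sees the joint history and action $x=(\bh,\ba)$:
\[
Q^{\pi}(x)=\E[G\mid x],\qquad \gC=Q^{\pi}(x)\,\psi .
\]

\paragraph{Policy gradients under DCCDA.}
Each agent $j$ draws a message $m_j\sim f^{msg}(\cdot|h_j,a_j)$. Agent $i$ receives $m_{-i}=(m_j)_{j\ne i}$, and its critic sees $y=(h_i,a_i,m_{-i})$:
\[
Q^{\pi}_i(y)=\E[G\mid y],\qquad \gD=Q^{\pi}_i(y)\,\psi .
\]
Messages go to critics only. Neither the actors nor the environment read them.

\section{Methods}

In each communication setting, we express the DCCDA critic in terms of the CTDE critic and read off the variance. We then treat the baseline of \cite{Zhu} for completeness.

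\subsection{Variance Analysis}

\paragraph{Idealistic Communication Setting.}
Messages may be random, but the receiver has a perfect decoder. This is Assumption 1 of \cite{Zhu}.

\begin{assumption}
\label{ass}
The senders' histories and actions $(h_{-i},a_{-i})$ are a function of $m_{-i}$.
\end{assumption}

\begin{theorem}
\label{thm:ideal}
Under Assumption \ref{ass}, $\gD=\gC$. In particular, $\Var(\gD)\ge\Var(\gC)$, and equality always holds.
\end{theorem}

\noindent\textbf{Proof Sketch} (full proof in Appendix \ref{app:one}). Knowing $y$ is the same as knowing $x$ and $m_{-i}$. Given $x$, the messages are independent of the return. So the two critics are equal.

\paragraph{Non-idealistic Communication Setting.}
We use the model of \cite[Appendix B]{Zhu}. The received message is $m_{-i}=\langle h_{-i},a_{-i},\epsilon_t\rangle$, so the critic sees $(x,\epsilon_t)$. The noise terms $\epsilon_0,\epsilon_1,\dots$ of agent $i$ are drawn afresh at each step from a fixed law, independently of $\tau$. Rewards take two values $r_+$ and $r_-$. When $\epsilon_k$ falls below a threshold, which has probability $e\neq\frac12$, the observed reward $\tilde r_k$ is the value opposite to $r_k$. Otherwise $\tilde r_k=r_k$. The surrogate reward is
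\begin{equation}
\label{eq:surrogate}
\hat r_k=\frac{(1-e)\,\tilde r_k-e\,(r_++r_--\tilde r_k)}{1-2e},
\end{equation}
and the critic and sample gradient are
\[
\hat Q^{\pi}_i(x,\epsilon_t)=\E\Big[\sum_{k=t}^{T}\gamma^{k-t}\hat r_k\;\Big|\;x,\epsilon_t\Big],
\qquad \gN=\hat Q^{\pi}_i(x,\epsilon_t)\,\psi .
\]

\begin{theorem}
\label{thm:noise}
Let $c=(r_++r_-)/2$ and $\mathcal R(x)=\E[r_t\mid x]$. Then $\gN$ and $\gC$ have the same mean, and
\[
\Var(\gN)-\Var(\gC)=\frac{4e(1-e)}{(1-2e)^2}\;\E\big[(\mathcal R(x)-c)^2S\big]\;\ge\;0 .
\]
\end{theorem}

\noindent\textbf{Proof Sketch} (full proof in Appendix \ref{app:two}). Equation \ref{eq:surrogate} says that $\hat r_k=r_k+\xi_k(r_k-c)$, where the $\xi_k$ are independent with mean zero. The future $\xi_k$ drop out of the critic, which is therefore $Q^\pi(x)+\xi_t(\mathcal R(x)-c)$. The cross term in its square has mean zero.

\medskip
Zhu et al.\ prove their inequality for binary rewards and remark that it extends further. Appendix \ref{app:general} shows that our argument covers every bounded unbiased surrogate reward.

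\subsection{The Baseline Technique}

Zhu et al.\ also find the best baseline that depends on $z=(h_i,m_{-i})$, in their Theorem 3 and Corollary 1. Both follow from a classical identity for optimal baselines (cf.\ \cite{Greensmith}), for which we claim no novelty. Let $Q_i=Q_i(h_i,a_i,m_{-i})$ be any bounded critic, in either communication setting. Write $\E_{a_i}$ for the average over $a_i\sim\pi_i(\cdot|h_i,\theta_i)$ with $z$ fixed.

\begin{theorem}
\label{thm:baseline}
Let $b^*(z)=\E_{a_i}[Q_iS]/\E_{a_i}[S]$, with $0/0=0$. For every baseline $b(z)$ with $\E[b^2S]<\infty$,
\[
\Var\big((Q_i-b)\psi\big)=\Var\big((Q_i-b^*)\psi\big)+\E\big[(b-b^*)^2S\big].
\]
Hence $b^*$ is optimal, and the case $b=0$ gives $\Var((Q_i-b^*)\psi)\le\Var(Q_i\psi)$.
\end{theorem}

\noindent\textbf{Proof Sketch} (full proof in Appendix \ref{app:three}). The mean does not depend on $b$, so it suffices to complete the square in the second moment.

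\section{Examples}

Two examples show that the hypotheses of the variance analysis are needed. In both, two agents play for one step and choose $a_1,a_2\in\{-1,1\}$ uniformly. Agent $1$ uses $\pi_1(a_1)\propto\exp(\theta_1a_1)$ at $\theta_1=0$, so $\psi=a_1$ and $S=1$.

\paragraph{Removing the perfect decoder.}
Let the reward be $a_2$, and let $m_2$ be $a_2$ with its sign flipped with probability $p\in(0,1)$. The CTDE sample gradient is $a_2a_1$, with variance $1$. The DCCDA sample gradient is $(1-2p)m_2a_1$, with variance $(1-2p)^2<1$. Proposition \ref{prop} in the appendix shows that lossy messages can only move the variance in this direction.

\paragraph{Removing the surrogate reward.}
Let $r_+=1$, $r_-=0$ and $0<e<\frac12$, and let the true reward always be $1$. The CTDE variance is $1$. A critic for the uncorrected reward $\tilde r_0$ gives the sample gradient $\tilde r_0a_1$, with variance $1-e<1$. The surrogate critic gives variance $1+e(1-e)/(1-2e)^2$, in agreement with Theorem \ref{thm:noise}.

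\section{Conclusions}

The variance comparison of Zhu et al.\ follows from two explicit formulas for the communicating critic. The formulas also locate the extra variance. Random but decodable messages contribute none, and in the noisy setting all of it comes from the surrogate reward of the current step. Like the original theorems, these statements concern exact critics. A learned critic can still react to the randomness in its messages, and our results do not measure that effect.

\appendix
\section*{Appendix}

\section{Proofs for the Idealistic Communication Setting}

\subsection{Proof of Theorem \ref{thm:ideal}}
\label{app:one}

The messages are drawn from $x$ with fresh randomness, and neither the actors nor the environment read them. So, given $x$, the messages $m_{-i}$ are independent of the trajectory, and hence of $G$. By Assumption \ref{ass}, $y=(h_i,a_i,m_{-i})$ and $(x,m_{-i})$ determine each other. Therefore
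\begin{equation}
\label{eq:same}
Q^\pi_i(y)=\E[G\mid y]=\E[G\mid x,m_{-i}]=\E[G\mid x]=Q^\pi(x).
\end{equation}
Multiplying by $\psi$ gives $\gD=\gC$. \qed

\subsection{Remarks on the Model}

\paragraph{Bellman form of the critics.}
Zhu et al.\ introduce on-policy values as expected returns, as we do, but compute with the Bellman equations
\[
q(x_t)=\E[r_t+\gamma q(x_{t+1})\mid x_t],\qquad q(y_t)=\E[r_t+\gamma q(y_{t+1})\mid y_t],
\]
where $q=0$ after the horizon. (The message-dependent policy in their second equation is their notation for the conditional law of the next action.) These describe the same critics. The critic $Q^\pi$ solves the first equation because $x_{t+1}$ determines $x_t$. The middle equalities of Equation \ref{eq:same} remain true with $r_t+\gamma Q^\pi(x_{t+1})$ in place of $G$, so $Q^\pi_i$ solves the second. Bounded solutions are unique, since the largest difference between two solutions at step $t$ is at most $\gamma$ times that at step $t+1$.

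\paragraph{Role of the two hypotheses.}
Equation \ref{eq:same} uses decodability and conditional independence. Each one alone gives one direction of the comparison. In particular, the inequality of \cite{Zhu} survives outside the model of Section \ref{sec:pg}, for instance if messages may depend on the hidden state.

\begin{proposition}
\label{prop}
Let $(G,x,m_{-i})$ have any joint law with $G$ bounded and $\E[S]<\infty$.
\begin{enumerate}
\item[(a)] If Assumption \ref{ass} holds, then $\Var(\gD)\ge\Var(\gC)$.
\item[(b)] If $m_{-i}$ is independent of $G$ given $x$, then $\Var(\gD)\le\Var(\gC)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The score $\psi$ is a function of $x$ and also a function of $y$. In (a), $y$ determines $x$, so $\gC=\E[\gD\mid x]$. In (b), $\gC=\E[G\psi\mid x,m_{-i}]$ and $(x,m_{-i})$ determines $y$, so $\gD=\E[\gC\mid y]$. Taking a conditional expectation preserves the mean and, by Jensen's inequality, does not increase the second moment.
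\end{proof}

\section{Proofs for the Non-idealistic Communication Setting}

\subsection{Proof of Theorem \ref{thm:noise}}
\label{app:two}

Let $\sigma_k=-1$ if $\epsilon_k$ flips the reward and $\sigma_k=1$ otherwise. Substituting $\tilde r_k=c+\sigma_k(r_k-c)$ in Equation \ref{eq:surrogate} gives
\begin{equation}
\label{eq:split}
\hat r_k=r_k+\xi_k(r_k-c),\qquad \xi_k=\frac{\sigma_k}{1-2e}-1 .
\end{equation}
Since $\E[\sigma_k]=1-2e$ and $\sigma_k^2=1$, we have $\E[\xi_k]=0$ and $\E[\xi_k^2]=(1-2e)^{-2}-1=4e(1-e)/(1-2e)^2$.

Take the discounted sum of Equation \ref{eq:split} and condition on $(x,\epsilon_t)$. Each error term with $k>t$ contributes zero, because $\xi_k$ has mean zero and is independent of $(\tau,\epsilon_t)$. What remains is $G+\xi_t(r_t-c)$. As $\epsilon_t$ determines $\xi_t$ and is independent of $\tau$,
\[
\hat Q^\pi_i(x,\epsilon_t)=Q^\pi(x)+\xi_t\,(\mathcal R(x)-c).
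\]
Thus $\gN=\gC+\xi_tW$ with $W=(\mathcal R(x)-c)\psi$. Both $\gC$ and $W$ are functions of $x$, while $\xi_t$ has mean zero and is independent of $x$. So $\xi_tW$ and the cross term $2\xi_tW^{\top}\gC$ have mean zero. The two gradients therefore have the same mean, and
\[
\Var(\gN)=\Var(\gC)+\E[\xi_t^2]\;\E\|W\|^2 ,
\]
which is the stated formula. \qed

\subsection{Rewards beyond Binary}
\label{app:general}

Let the rewards be any bounded rewards, and keep the independent noise terms. Suppose that $\hat r_k=r_k+\delta(s_k,\ba_k,\epsilon_k)$, where $\delta$ is bounded and $\E_\epsilon[\delta(s,\ba,\epsilon)]=0$ for all $s$ and $\ba$. This includes the multi-outcome surrogate of \cite{Wang}. There the reward values form a vector $R$, the noise acts through an invertible confusion matrix $C$, and the surrogate values $C^{-1}R$ have conditional means $CC^{-1}R=R$.

The errors with $k>t$ drop out as before, so $\hat Q^\pi_i=Q^\pi+\Delta$ with $\Delta=\E[\delta(s_t,\ba_t,\epsilon_t)\mid x,\epsilon_t]$. Since $\E[\Delta\mid x]=0$, both $\Delta\psi$ and the cross term $2\Delta Q^\pi S$ have mean zero. Hence
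\[
\Var(\gN)=\Var(\gC)+\E[\Delta^2S]\ge\Var(\gC).
\]

\section{Proof for the Optimal Baseline}

\subsection{Proof of Theorem \ref{thm:baseline}}
\label{app:three}

Given $h_i$, the action $a_i$ is drawn independently of the other agents' histories, current actions and current messages, and of the noise. So $a_i$ has law $\pi_i(\cdot|h_i,\theta_i)$ given $z$, and
\[
\E[\psi\mid z]=\sum_{a_i}\nabla_{\theta_i}\pi_i(a_i|h_i,\theta_i)=0 .
\]
The mean of $(Q_i-b)\psi$ is therefore the same for all $b$. The baseline $b^*$ is bounded by $\sup|Q_i|$, and by definition $\E[(Q_i-b^*)S\mid z]=0$. Writing $Q_i-b=(Q_i-b^*)+(b^*-b)$ and squaring, the cross term has mean zero, so
\[
\E[(Q_i-b)^2S]=\E[(Q_i-b^*)^2S]+\E[(b-b^*)^2S].
\]
Subtracting the squared norm of the common mean gives the theorem. \qed

\end{document}
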